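# A DIRECT PROOF OF STRONG CONVERGENCE FOR THE PROX-TIKHONOV-LIKE FORWARD-BACKWARD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Ansari and Yao [*Taiwanese J. Math.*, 19 (2015), 481-503] proved that their prox-Tikhonov-like forward-backward method converges strongly to a zero of $A+B$, provided that one exists and the parameters satisfy standard control conditions. The setting is a closed convex set with the fixed point property in a reflexive Banach space with a uniformly Gâteaux differentiable norm. The operator $A$ is accretive with a range condition, and the forward steps of $B$ are nonexpansive self-mappings. We give a short proof of this theorem that needs neither the convergence of an implicit path nor asymptotic regularity. It rests on one minimization with respect to a Banach limit built from the relaxation parameters, and it constructs the sunny nonexpansive retraction along the way. The step sizes need only converge to a positive number, rather than have summable differences.

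*2020 Mathematics Subject Classification:* 47J25, 47H06, 47H09.

*Key words and phrases:* Accretive operator, Banach limit, Forward-backward splitting, Strong convergence, Sunny nonexpansive retraction.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Given an accretive operator $A\subseteq X\times X$ with domain in $C$ and an operator $B:C\to X$, consider the problem

$$\text{find } z\in C \text{ with } 0\in Az+Bz. \tag{$\mathscr P$}$$

Its solution set is written $\mathrm{Zer}(A+B)$. In Hilbert spaces, splitting methods for $(\mathscr P)$ were studied by Lions and Mercier [6]. For $B=0$, Lehdili and Moudafi [5] combined the proximal point algorithm with Tikhonov regularization to obtain strong convergence, and Sahu and Yao [12] treated Banach spaces. Sahu, Ansari and Yao [11] then proposed the iteration

$$x_{n+1}=(I+c_nA)^{-1}(I-c_nB)\big((1-\alpha_n)x_n+\alpha_nfx_n\big), \tag{1.1}$$

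where $f$ is a contraction on $C$. It belongs to the family of Halpern [4] and viscosity [8] iterations. Their main result [11, Theorem 3.1] gives its strong convergence under the hypotheses recalled in Section 3.

The proof in [11] has three stages, with $T$ the limiting forward-backward operator.

1. The implicit path $v_t=tfv_t+(1-t)Tv_t$ converges to some $x^*$ as $t\to0$. This is a version [17] of the theorems of Reich [10] and of Takahashi and Ueda [15].
2. Estimates of consecutive differences give $x_{n+1}-x_n\to0$, and then $x_n-Tx_n\to0$.
3. A comparison of the iterates with the path gives an inequality of the type $\limsup_n\langle fx^*-x^*,J(x_n-x^*)\rangle\le0$.

A lemma of Xu [18] on real sequences then yields $x_n\to x^*$. The other proofs known to us in this class of spaces also depend on the path. This is so for Shioji and Takahashi [13], who apply Banach limits to the iterates, and for the general scheme of Chancelier [2]. It is also so for Aoyama and Toyoda [1], who weaken the conditions on $\{\alpha_n\}$ when the mappings form a strongly nonexpansive sequence.

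Our aim is to prove the theorem without these three stages. We keep one device from the proof of the first, due to [10, 15]: minimize a Banach limit of squared distances and locate a fixed point among the minimizers. We apply it to the iterates themselves, with a particular Banach limit whose weights come from unrolling the recursion in Xu's lemma. For this choice, a single inequality gives convergence and identifies the limit. Apart from the existence of free ultrafilters, only two textbook facts are taken for granted, and both are stated in Section 2.1.

Section 2 contains the elementary tools, with proofs. Section 3 proves the theorem and its inexact version, and Section 4 applies the same proof to fixed point problems.

## 2. PRELIMINARIES AND NOTATIONS

From now on, $X$ is a real Banach space with a uniformly Gâteaux differentiable norm and $C\subseteq X$ is nonempty, closed and convex. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$, and $\Pi_C$ for the set of contractions of $C$ into itself. The set $C$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point.

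### 2.1. Geometry of Banach spaces

For $x\in X$, let $Jx$ be the unique element of $X^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Since $2\langle y,Jx\rangle\le\|x\|^2+\|y\|^2$, we have

$$\|x\|^2\le\|y\|^2+2\langle x-y,Jx\rangle,\qquad x,y\in X. \tag{2.1}$$

The two standard facts are the following (see [14]).

**(F1)** For each $h\in X$, the function $x\mapsto\langle h,Jx\rangle$ is uniformly continuous on bounded sets.

**(F2)** If $X$ is reflexive, then a continuous convex function $\varphi:C\to\mathbb R$ with $\varphi(z)\to\infty$ as $\|z\|\to\infty$ attains its minimum.

### 2.2. Accretive operators and the property $(\mathscr N)$

An operator $A\subseteq X\times X$ is *accretive* if $\langle a-a',J(x-x')\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. For such pairs it follows that

$$\|x-x'\|\le\|x-x'+t(a-a')\|,\qquad t>0. \tag{2.2}$$

Hence $J_t^A=(I+tA)^{-1}$ is a single-valued nonexpansive mapping from the range $R(I+tA)$ into the domain $D(A)$.

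Let $0<\gamma\le\infty$. Following [11], we say that $B:C\to X$ has the *property $(\mathscr N)$ on $(0,\gamma)$* if $I-rB$ is a nonexpansive self-mapping of $C$ for every $r\in(0,\gamma)$. Part (b) below is the usual resolvent estimate, applied to $A$ translated by the constant vector $Bz$.

**Proposition 2.1.** *Let $A$ be accretive with $D(A)\subseteq C\subseteq\bigcap_{t>0}R(I+tA)$, and let $B$ have the property $(\mathscr N)$ on $(0,\gamma)$. Put $S_r=J_r^A(I-rB)$. For all finite $r,s\in(0,\gamma]$:*

(a) *$S_r$ is a nonexpansive self-mapping of $C$, and $\mathrm{Fix}(S_r)=\mathrm{Zer}(A+B)$;*

(b) *$\|S_sz-S_rz\|\le|1-s/r|\,\|z-S_rz\|$ for all $z\in C$.*

*Proof.* Since $C$ is closed, $I-rB$ is a nonexpansive self-mapping of $C$ also when $r=\gamma<\infty$. Hence so is $S_r$. By definition, $w=S_rz$ means that

$$\frac{z-w}{r}-Bz\in Aw.$$

Taking $w=z$ gives (a). For (b), apply (2.2) with $t=s$ to this inclusion and to the corresponding one for $w'=S_sz$. The terms $Bz$ cancel, leaving

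$$\|w'-w\|\le\Big\|w'-w+(z-w')-\frac sr(z-w)\Big\|=\Big|1-\frac sr\Big|\,\|z-w\|.\qquad\blacksquare$$

### 2.3. Sunny nonexpansive retractions

Let $\emptyset\ne F\subseteq C$. A mapping $Q:C\to F$ is a *retraction* if it fixes each point of $F$. It is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $u\in C$, $t\ge0$ and $Qu+t(u-Qu)\in C$. For $u\in C$, put

$$V(u)=\{p\in F:\ \langle u-p,J(p-q)\rangle\ge0\ \text{ for all } q\in F\}.$$

The next lemma is classical (cf. [3]).

**Lemma 2.1.** (a) *If $p\in V(u)$ and $p'\in V(u')$, then $\|p-p'\|\le\|u-u'\|$.*

(b) *If $V(u)\neq\emptyset$ for all $u\in C$, then $V(u)=\{Qu\}$, where $Q$ is a sunny nonexpansive retraction of $C$ onto $F$.*

*Proof.* Adding the defining inequalities, with $q=p'$ and $q=p$ respectively, gives $\|p-p'\|^2\le\langle u-u',J(p-p')\rangle$. This proves (a). So in (b) each $V(u)$ is a singleton and $Q$ is nonexpansive. It is a retraction because $u\in V(u)$ for $u\in F$. It is sunny because the defining inequality persists when $u-p$ is multiplied by $t\ge0$. ∎

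### 2.4. A Banach limit adapted to a recursion

A *Banach limit* is a positive linear functional $\mu$ on $\ell^\infty$ with $\mu(1)=1$ and $\mu(a_{n+1})=\mu(a_n)$. Here $\mu(a_n)$ denotes its value at the sequence $\{a_n\}$. Banach limits vanish on sequences tending to zero. Limits of real sequences along an ultrafilter are taken in $[-\infty,\infty]$.

Given $\{\beta_n\}\subseteq(0,1]$, call a real sequence *negligible* if it is the sum of an absolutely summable sequence and a sequence that is $o(\beta_n)$. The following lemma is a variant of [18, Lemma 2.5] in which a Banach limit replaces the upper limit. Its last step is akin to Lorentz's strong regularity of summation methods [7].

**Lemma 2.2.** *Suppose that $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\{\beta_{n+1}-\beta_n\}$ is negligible. For each free ultrafilter $\mathcal U$ on $\mathbb N$ there is a Banach limit $\mu$ such that*

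$$s_{n+1}\le(1-\beta_n)s_n+\beta_na_n+r_n\ \text{ for all } n\quad\Longrightarrow\quad\lim_{\mathcal U}s_n\le\mu(a_n), \tag{2.3}$$

*whenever $\{s_n\}$ is real, $\{a_n\}$ is bounded and $\{r_n\}$ is negligible.*

*Proof.* For $0\le k<n$, put $\pi_{k,n}=\prod_{k<j<n}(1-\beta_j)$. Then $\pi_{k,n}\to0$ as $n\to\infty$ for fixed $k$, and $\sum_{k=1}^{n-1}\beta_k\pi_{k,n}=1-\pi_{0,n}$ by telescoping. Therefore

$$\mu(a_n):=\lim_{n\to\mathcal U}\ \sum_{k=1}^{n-1}\beta_k\pi_{k,n}a_k$$

is a positive linear functional with $\mu(1)=1$. It vanishes on finitely supported sequences, and hence on all sequences tending to zero.

Iterating the recursion in (2.3) gives

$$s_n\le\pi_{0,n}s_1+\sum_{k=1}^{n-1}\beta_k\pi_{k,n}a_k+\sum_{k=1}^{n-1}\pi_{k,n}r_k .$$

The last sum tends to zero along $\mathcal U$. For the summable part of $\{r_k\}$ this follows by dominated convergence, and for the other part from the preceding paragraph. Thus (2.3) holds.

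Finally, let $\{a_n\}$ be bounded and take $s_n=\beta_na_n\to0$. Then

$$s_{n+1}=(1-\beta_n)s_n+\beta_n(a_{n+1}-a_n)+\big[\beta_n^2a_n+(\beta_{n+1}-\beta_n)a_{n+1}\big],$$

and the bracket is negligible. By (2.3), $0\le\mu(a_{n+1}-a_n)$. Replacing $a_n$ by $-a_n$ gives equality. ∎

## 3. THE ALGORITHM ON BANACH SPACES WITH UNIFORMLY GÂTEAUX DIFFERENTIABLE NORMS

In [11], the iteration (1.1) is studied for $\{\alpha_n\}\subseteq(0,1]$ and $\{c_n\}\subseteq(0,\gamma)$ subject to two conditions:

**(C1)** $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and either $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$;

**(C2)** $\inf_nc_n>0$ and $\sum_n|c_{n+1}-c_n|<\infty$.

We need only the following consequence of (C2), so the theorem below contains [11, Theorem 3.1].

**(C2)′** $c_n\to c$ for some $c\in(0,\infty)$.

**Theorem 3.1.** *Let $X$ be a reflexive Banach space with a uniformly Gâteaux differentiable norm, and let $C\subseteq X$ be a nonempty closed convex set with the fixed point property. Let $A$ be accretive with $\overline{D(A)}\subseteq C\subseteq\bigcap_{t>0}R(I+tA)$, let $B:C\to X$ have the property $(\mathscr N)$ on $(0,\gamma)$, and assume that $\mathrm{Zer}(A+B)\ne\emptyset$. Suppose that $\{\alpha_n\}\subseteq(0,1]$ and $\{c_n\}\subseteq(0,\gamma)$ satisfy* (C1) *and* (C2)′.

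*Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $\mathrm{Zer}(A+B)$. For every $f\in\Pi_C$ and $x_1\in C$, the sequence* (1.1) *converges strongly to a point $x^*\in\mathrm{Zer}(A+B)$ with $x^*=Qfx^*$.*

*Proof.* Put $F=\mathrm{Zer}(A+B)$, $T_n=S_{c_n}$ and $T=S_c$. By Proposition 2.1, $T_n$ and $T$ are nonexpansive self-mappings of $C$, and

$$T_nz\to Tz\ \ (z\in C),\qquad\emptyset\ne F=\mathrm{Fix}(T)\subseteq\mathrm{Fix}(T_n)\ \ (n\in\mathbb N). \tag{3.1}$$

Let $\kappa\in[0,1)$ be a Lipschitz constant of $f$, and set

$$\beta_n=(1-\kappa)\alpha_n,\qquad y_n=x_n+\alpha_n(fx_n-x_n),$$

so that $x_{n+1}=T_ny_n$. By (C1), Lemma 2.2 applies to $\{\beta_n\}$. Fix a free ultrafilter $\mathcal U$, and let $\mu$ be the Banach limit given by that lemma.

**Step 1.** *The sequences $\{x_n\}$ and $\{y_n\}$ are bounded, and $x_n-y_n\to0$.*

For $q\in F$,

$$\|x_{n+1}-q\|\le\|y_n-q\|\le(1-\beta_n)\|x_n-q\|+\beta_n\frac{\|fq-q\|}{1-\kappa}.$$

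By induction $\{x_n\}$ is bounded. So is $\{fx_n\}$, and the claim follows from $\alpha_n\to0$.

**Step 2.** *There is $p\in F$ such that*

$$\mu\big(\langle fp-p,J(y_n-p)\rangle\big)\le0. \tag{3.2}$$

For $z\in C$, let $\varphi(z)=\mu(\|y_n-z\|^2)=\mu(\|x_n-z\|^2)$. This function is convex and continuous, and $\varphi(z)\to\infty$ as $\|z\|\to\infty$. By (F2), its set $M$ of minimizers is nonempty, bounded, closed and convex. Since $\mu$ is shift invariant and $T_nz\to Tz$,

$$\varphi(Tz)=\mu(\|x_{n+1}-Tz\|^2)=\mu(\|T_ny_n-T_nz\|^2)\le\varphi(z).$$

Thus $T(M)\subseteq M$, and the fixed point property gives $p\in M\cap F$. Put $h=fp-p$. For $0<t<1$ we have $p+th\in C$, so by (2.1),

$$0\le\varphi(p+th)-\varphi(p)\le-2t\,\mu\big(\langle h,J(y_n-p-th)\rangle\big).$$

Divide by $t$ and let $t\downarrow0$. By (F1) we obtain (3.2).

**Step 3.** *$\lim_{\mathcal U}\|x_n-p\|=0$ and $p\in V(fp)$.*

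Let $\lambda=2/(1-\kappa)$. For $q\in F$ and $y\in C$, put

$$g_q(y)=\|y-q\|^2+\lambda\langle fy-y,J(y-q)\rangle .$$

Using (2.1), the identity $2\alpha_n=\lambda\beta_n$ and Step 1, we find

$$\begin{aligned}\|x_{n+1}-q\|^2\le\|y_n-q\|^2&\le\|x_n-q\|^2+\lambda\beta_n\langle fx_n-x_n,J(y_n-q)\rangle\\&=(1-\beta_n)\|x_n-q\|^2+\beta_n\,g_q(y_n)+o(\beta_n).\end{aligned}$$

Hence (2.3) gives

$$\lim_{\mathcal U}\|x_n-q\|^2\le\mu\big(g_q(y_n)\big)\qquad\text{for all } q\in F. \tag{3.3}$$

First take $q=p$. Writing $fy-y=(fy-fp)-(y-p)+(fp-p)$ and using $\lambda(1-\kappa)=2$, we get

$$g_p(y)\le-\|y-p\|^2+\lambda\langle fp-p,J(y-p)\rangle.$$

So (3.3) and (3.2) give

$$\lim_{\mathcal U}\|x_n-p\|^2+\mu(\|y_n-p\|^2)\le0,$$

and both terms on the left vanish.

Now let $q\in F$ be arbitrary. The function $g_q$ is bounded on $\{y_n\}$, and it is continuous by (F1). Hence for each $\delta>0$ there is $K>0$ with

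$$g_q(y_n)\le g_q(p)+\delta+K\|y_n-p\|^2\qquad\text{for all } n.$$

It follows that $\mu(g_q(y_n))\le g_q(p)$, and (3.3) yields $\|p-q\|^2\le g_q(p)$. This says that $\langle fp-p,J(p-q)\rangle\ge0$. Thus $p\in V(fp)$.

**Step 4.** *The retraction $Q$ exists, and $x_n\to x^*=Qfx^*$.*

If another free ultrafilter leads to the point $p'$, then Lemma 2.1(a) gives

$$\|p-p'\|\le\|fp-fp'\|\le\kappa\|p-p'\|,$$

so $p'=p$. Thus $\{x_n\}$ tends in norm to the same point $x^*:=p$ along every free ultrafilter, which means that $x_n\to x^*$.

Steps 1–3, applied to the constant contraction with value $u$, show that $V(u)\ne\emptyset$ for each $u\in C$. Lemma 2.1(b) now provides $Q$, and $x^*\in V(fx^*)=\{Qfx^*\}$. ∎

**Remark 3.1.** There is no other sunny nonexpansive retraction $Q'$ of $C$ onto $F$. Indeed, let $u\in C$, $p=Q'u$, $q\in F$ and $0<t<1$. Then $\|p-q\|\le\|p+t(u-p)-q\|$, so (2.1) gives $\langle u-p,J(p-q+t(u-p))\rangle\ge0$. Letting $t\downarrow0$ shows that $p\in V(u)=\{Qu\}$.

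**Remark 3.2.** In [11], the conditions on the differences of $\{\alpha_n\}$ and of $\{c_n\}$ serve to prove asymptotic regularity. Here the first is used only for the shift invariance of $\mu$, and the second is not needed. For example, $c_n=c+(-1)^n\delta/n$ with $0<\delta<\min\{c,\gamma-c\}$ satisfies (C2)′ but not (C2).

**Remark 3.3.** The fixed point property enters once, in Step 2. A recent preprint [9] asserts that every nonempty bounded closed convex subset of a reflexive Banach space has a fixed point for each nonexpansive self-mapping. That result would make the hypothesis redundant. We do not use it.

The inexact version [11, Theorem 3.2] follows by the comparison argument used there, now under (C2)′.

**Theorem 3.2.** *Assume the hypotheses of Theorem 3.1 with $C=X$. Let $\{b_n\}$ and $\{e_n\}$ be sequences in $X$ such that each of $\{c_n\|b_n\|\}$ and $\{\|e_n\|\}$ is summable or is $o(\alpha_n)$. For $f\in\Pi_X$ and $z_1\in X$, define*

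$$u_n=(1-\alpha_n)z_n+\alpha_nfz_n,\qquad z_{n+1}=J^A_{c_n}\big(u_n-c_n(Bu_n+b_n)\big)+e_n.$$

*Then $\{z_n\}$ converges strongly to the point $x^*=Qfx^*$.*

*Proof.* Let $\{x_n\}$ be given by (1.1) with $x_1=z_1$. Since $J_{c_n}^A$ and $I-c_nB$ are nonexpansive,

$$\|z_{n+1}-x_{n+1}\|\le(1-\beta_n)\|z_n-x_n\|+c_n\|b_n\|+\|e_n\|.$$

By (2.3) with $a_n=0$, we have $\|z_n-x_n\|\to0$ along every free ultrafilter. Hence $z_n-x_n\to0$, and Theorem 3.1 applies. ∎

## 4. APPLICATION TO FIXED POINT PROBLEMS

The operators $A$ and $B$ entered the proof of Theorem 3.1 only through the nonexpansive mappings in (3.1). Steps 1–4 therefore also prove the following result.

**Theorem 4.1.** *Let $X$, $C$ and $\{\alpha_n\}$ be as in Theorem 3.1. Let $T_n$ and $T$ be nonexpansive self-mappings of $C$ such that $T_n\to T$ pointwise and $\emptyset\ne\mathrm{Fix}(T)\subseteq\mathrm{Fix}(T_n)$ for all $n$. Then there is a sunny nonexpansive retraction $Q$ of $C$ onto $\mathrm{Fix}(T)$. For every $f\in\Pi_C$ and $x_1\in C$, the sequence*

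$$x_{n+1}=T_n\big((1-\alpha_n)x_n+\alpha_nfx_n\big)$$

*converges strongly to a point $x^*$ with $x^*=Qfx^*$.*

In particular, consider Halpern's iteration $v_{n+1}=\alpha_nu+(1-\alpha_n)Tv_n$ with $u,v_1\in C$. Taking $T_n=T$, $f\equiv u$ and $x_1=Tv_1$ gives $v_{n+1}=y_n\to Qu$. For $X$, $C$ and $\{\alpha_n\}$ as above, this recovers the convergence theorems of Wittmann [16] and of Shioji and Takahashi [13] without the implicit path.
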